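\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Layered Anomaly Extraction:\\ A Robust HOSVD Theorem for Power Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
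Layered tensor methods look for sparse anomalies one mode at a time. If a tensor is close to low rank in each mode separately, is it close to a single tensor of low rank in all modes? For the squared error, the higher order singular value decomposition (HOSVD) says yes. We answer the question for robust entrywise penalties. For $|t|^p$ with $0\le p\le2$ and any fixed order $N$, the joint anomaly cost is at most $(r_1\cdots r_N)^{(2-p)/4}$ times the sum of the mode-wise costs, up to logarithms of the ranks $r_k$. No assumption is made on the tensor or its size, and the exponent cannot be lowered. For $1\le p\le2$ it is attained at ranks $(r,r,r)$, so the worst-case $\ell_1$ factor there is $r^{3/4}$ up to logarithms. The upper bound rests on an inequality free of sizes and ranks: some joint anomaly has $\ell_{4/3}$ norm at most twice the summed $\ell_1$ norms of the mode-wise anomalies. Finally, among nondecreasing penalties of at most quadratic growth, only those comparable to a power admit a bound in terms of the ranks alone. The entrywise capped $\ell_1$ penalty admits none.
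\end{abstract}

\section{Introduction}
A hyperspectral image is a third order tensor whose background is redundant along the spectrum and along both spatial axes. Anomaly detection seeks the sparse part that breaks this redundancy. Yu, Dai and Bai \cite{YDB25} organize the search in layers. Each layer imposes low rank in some directions and produces its own anomaly tensor, and the anomalies are fused at the end. This design raises a basic question. Do the anomalies seen by the individual layers account for all anomalies relative to one background that has low rank in every direction?

We study the question in its mode-by-mode form. Let $d_k$ be the least cost of an anomaly whose removal leaves mode-$k$ rank at most $r_k$. Let $d$ be the least cost of an anomaly that does this for all $k$ at once. Clearly $d\ge\max_kd_k$. We call the worst-case ratio $d/\sum_kd_k$ the \emph{price of layering}. Three lines of work bear on it: tensor decomposition, entrywise low rank approximation, and the testing of product codes.

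For the squared error, the HOSVD \cite{DDV00} shows that the price is at most one. This is why Tucker approximation can be reduced to matrix problems. Robust variants are also built from the unfoldings, for example higher order robust PCA \cite{GQ14} and L1-HOSVD \cite{CPM19}. The classical proof does not apply to robust penalties, because orthogonal projections spread sparse errors.

For $1\le p\le2$, every $r$-dimensional subspace of $\ell_p$ is the range of a projection of norm at most $r^{1/p-1/2}$ \cite{Lew78}. Applying such projections in all modes but one bounds the price at equal ranks by $O_N(r^{(N-1)(2-p)/2})$. Algorithms for $\ell_1$ tensor approximation pay a similar factor in each mode. Song, Woodruff and Zhong \cite{SWZ19} obtain an approximation factor $r^{3/2}$, up to logarithms, in order three with an enlarged rank.

For the Hamming distance and fixed subspaces, the question is the robust testability of product codes \cite{BS06}. Random codes over large fields behave well \cite{KP25}, but not all pairs of codes do \cite{Val05,CR05,GM12}. Over the reals, the known two-mode obstruction gives a lower bound of order $r^{(2-p)/2}$.

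These results leave two gaps. First, the price is undetermined in order three: for $\ell_1$ it lies between $r^{1/2}$ and $r$. Second, they do not cover the capped penalties used in anomaly detection. Our contributions are as follows.
\begin{itemize}
\item[(1)] For $0<p\le2$, mode-wise anomalies in $\ell_p$ can be fused into a joint anomaly in $\ell_{4p/(p+2)}$, with no dependence on sizes or ranks. For $p=0$, a total of $s$ mode-wise anomalous entries can be fused into at most $4s^2$ (Theorem \ref{thm:free}).
\item[(2)] For $0\le p\le2$ and fixed $N$, the price is at most $(r_1\cdots r_N)^{(2-p)/4}$, up to logarithms of the ranks (Theorem \ref{thm:upper}). For large $N$ this nearly halves the exponent given by projections. It also gives a guarantee for an $\ell_1$ HOSVD algorithm (Corollary \ref{cor:alg}).
\item[(3)] The bound is sharp up to logarithms at ranks $(r,r,2)$ for $0\le p\le2$, and at ranks $(r,r,r)$ for $1\le p\le2$. For $1\le p<2$, the exponent at equal ranks grows linearly with the order (Theorem \ref{thm:lower}).
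\item[(4)] A nondecreasing penalty of at most quadratic growth has a finite price at all ranks if and only if it is comparable to a power (Theorem \ref{thm:char}).
\end{itemize}
These are worst-case statements about entrywise penalties. The model of \cite{YDB25} uses nested layers and pixelwise penalties, and we do not analyze its solver. Remark \ref{rem:pixel} treats pixelwise power penalties.

\section{Preliminaries}
Table \ref{tab:not} lists the notation. All tensors are real, of order $N$ and size $n_1\times\cdots\times n_N$. The letters $c,C$ denote positive constants that depend only on $p$ and $N$.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{tab:not}
\begin{tabularx}{\textwidth}{p{2.6cm}X}
\hline
Symbol & Meaning\\ \hline
$[n]$ & $\{1,\dots,n\}$\\
$X_{(k)}$ & the mode-$k$ unfolding of $\X$, whose columns are the mode-$k$ fibers\\
$\X\times_kM$ & the result of applying the matrix $M$ to every mode-$k$ fiber\\
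$\Phi_p(\X)$ & $\sum_x|\X_x|^p$, with $0^0=0$, so that $\Phi_0$ counts nonzero entries\\
$\|\X\|_p$ & the entrywise (quasi-)norm $\Phi_p(\X)^{1/p}$, for $p>0$\\
$\bU$ & $U_1\otimes\cdots\otimes U_N$, the tensors with mode-$k$ fibers in $U_k$ for every $k$\\
\hline
\end{tabularx}
\end{table}

\begin{defi}(penalty).
A penalty is a nondecreasing function $\phi:\R_+\to\R_+$, not identically zero, with $\phi(0)=0$ and $\phi(\lambda t)\le\lambda^2\phi(t)$ for $\lambda\ge1$. It follows that $\phi(t)>0$ for $t>0$. We write $\|\X\|_\phi=\sum_x\phi(|\X_x|)$.
\end{defi}

\begin{defi}(layered decomposition).
A layered decomposition of $\T$ consists of subspaces $U_k\subseteq\R^{n_k}$ and splittings $\T=\A_k+\E_k$, $k\in[N]$, such that the mode-$k$ fibers of $\A_k$ lie in $U_k$.
\end{defi}

\begin{defi}(price of layering).
For positive integers $\mathbf r=(r_1,\dots,r_N)$, let
\begin{align*}
d_k(\T)&=\inf\{\|\T-\X\|_\phi:\rank X_{(k)}\le r_k\},\\
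d(\T)&=\inf\{\|\T-\X\|_\phi:\rank X_{(k)}\le r_k\text{ for all }k\}.
\end{align*}
The price $K_\phi(\mathbf r)$ is the least $K$ such that $d(\T)\le K\sum_kd_k(\T)$ for all tensors of all sizes. It is $\infty$ if there is no such $K$. For $\phi(t)=t^p$ we write $K_p(\mathbf r)$.
\end{defi}

\begin{theorem}(HOSVD \cite{DDV00}).
$K_2(\mathbf r)\le1$ for every $\mathbf r$.
\end{theorem}

\section{A robust HOSVD theorem}
We first fuse the layers at a constant loss, measuring the result in a weaker norm. We then return to the original penalty by restricting to a small grid. After that we treat general penalties and state an algorithm. Throughout,
\begin{equation}\label{eq:exp}
0\le p\le2,\qquad \theta=\frac4{p+2},\qquad q=\theta p,\qquad\text{so that}\quad \theta+\frac q2=2,\quad 1-\frac1\theta=\frac{2-p}4 .
\end{equation}

\subsection{Fusion without dependence on sizes or ranks}
We allow positive product weights $w_x=w^1_{x_1}\cdots w^N_{x_N}$ and put
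\[
\Phi(\X)=\sum_xw_x|\X_x|^p,\qquad \Psi(\X)=\Big(\sum_x\big(w_x|\X_x|^p\big)^\theta\Big)^{1/\theta}.
\]
Rows and slices keep the weights of their entries. Since $\theta\ge1$, we have $\Psi\le\Phi$. Let $\bar p=\max\{1,p\}$. By Minkowski's inequality, $\Psi^{1/\bar p}$ is subadditive.

The main step is to adapt the projection to the error that it will be applied to.

\begin{lemma}\label{lem:step}
Let $F$ be a matrix with rows $F_1,\dots,F_n$ and entry weights $w_iw_j'$. For every subspace $U\subseteq\R^n$ and every $\varepsilon>0$, there is a linear projection $P$ onto $U$ such that
\[
\Psi(PF)\le\sum_i\Psi(F_i)+\varepsilon .
\]
\end{lemma}
\begin{proof}
Choose numbers $b_i>\Psi(F_i)$ whose sum $B$ equals the right side.

Let $p>0$. After rescaling rows and columns, and $U$ with them, all weights are $1$. Let $P$ be the orthogonal projection onto $U$ for the inner product $\sum_i\omega_if_ig_i$, where $\omega_i=b_i^{1-2/q}$. For a column $f$ of $F$ and $g=Pf$, H\"older's inequality gives
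\[
\sum_i|g_i|^q=\sum_i(\omega_ig_i^2)^{q/2}\,b_i^{1-q/2}
\le B^{1-q/2}\Big(\sum_i\omega_if_i^2\Big)^{q/2}
\le B^{1-q/2}\sum_ib_i^{q/2-1}|f_i|^q .
\]
Here we used that $P$ is a contraction and that $q\le2$. Now sum over the columns. Since $\sum_j|F_{ij}|^q\le b_i^\theta$ and $\theta+q/2=2$, we get $\Psi(PF)^\theta\le B^{1-q/2}\sum_ib_i=B^\theta$.

Let $p=0$, so that $\theta=2$. Order the rows so that $b_i/w_i^2$ is nondecreasing. Call $i$ a pivot if the functional $u\mapsto u_i$ on $U$ is not a combination of the earlier ones. Let $Pf$ be the unique vector of $U$ that agrees with $f$ at the pivots. Row $i$ of $PF$ is a combination of $F_1,\dots,F_i$, so its support lies in the union of their supports. Hence
\[
\Psi(PF)^2\le\sum_i\sum_{l\le i}\frac{w_i^2}{w_l^2}\,b_l^2\le\sum_i\sum_{l\le i}b_ib_l\le B^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:free}
For every layered decomposition of $\T$ and all positive product weights, there is $\X\in\bU$ with
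\begin{equation}\label{eq:free}
\Psi(\T-\X)^{1/\bar p}\le2\sum_{k=1}^N\Phi(\E_k)^{1/\bar p}.
\end{equation}
With unit weights, the cases $p=1$ and $p=0$ read
\[
\min_{\X\in\bU}\|\T-\X\|_{4/3}\le2\sum_k\|\E_k\|_1,\qquad
\min_{\X\in\bU}\Phi_0(\T-\X)\le4\Big(\sum_k\Phi_0(\E_k)\Big)^2 .
\]
\end{theorem}
\begin{proof}
We use induction on $N$. For $N=1$ take $\X=\A_1$. For $N>1$, let a superscript $(i)$ denote the slice $x_N=i$. Apply the induction hypothesis to each slice. This gives $\X'\in U_1\otimes\cdots\otimes U_{N-1}\otimes\R^{n_N}$ such that the tensor $\F=\X'-\A_N=\E_N-(\T-\X')$ satisfies
\[
\Psi(\F^{(i)})^{1/\bar p}\le\Phi(\E_N^{(i)})^{1/\bar p}+2\sum_{k<N}\Phi(\E_k^{(i)})^{1/\bar p}\quad\text{for all }i.
\]
Minkowski's inequality in $\ell_{\bar p}$ yields
\[
\Big(\sum_i\Psi(\F^{(i)})\Big)^{1/\bar p}\le\Phi(\E_N)^{1/\bar p}+2\sum_{k<N}\Phi(\E_k)^{1/\bar p}.
\]
Apply Lemma \ref{lem:step} to $F_{(N)}$ and $U_N$, and set $\X=\X'\times_NP\in\bU$. Since $\A_N\times_NP=\A_N$, we have
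\[
\T-\X=\E_N-\F\times_NP .
\]
Subadditivity now gives \eqref{eq:free} up to an error that tends to zero with $\varepsilon$. The infimum over $\bU$ is attained, by coercivity if $p>0$ and because $\Psi$ takes finitely many values if $p=0$.
\end{proof}

\begin{remark}
With unit weights and $p>0$, we have $\Psi=\|\cdot\|_q^p$. The passage from $\ell_p$ to $\ell_q$ is paid once, however many layers there are. Remark \ref{rem:q} shows that no smaller $q$ works, even for two layers.
\end{remark}

\subsection{The price for power penalties}
We need a sparsifier that also controls one prescribed error profile.

\begin{lemma}\label{lem:sparse}
Let $U\subseteq\R^n$ have dimension at most $r$, where $r\ge1$, and let $e\in\R^n_+$. There is $w\in\R_+^n$ with at most $Cr\log^3(2r)$ nonzero entries such that
\[
\sum_i|u_i|^p\le\sum_iw_i|u_i|^p\quad\text{for all }u\in U,\qquad\sum_iw_ie_i\le4\sum_ie_i .
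\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:sparse}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0\le p\le2$ and $\tilde R=\prod_kr_k\log^3(2r_k)$. Every layered decomposition with $\dim U_k\le r_k$ satisfies
\[
\min_{\X\in\bU}\Phi_p(\T-\X)\le C\tilde R^{(2-p)/4}\sum_k\Phi_p(\E_k).
\]
In particular, $K_p(\mathbf r)\le C\tilde R^{(2-p)/4}$.
\end{theorem}
\begin{proof}
We choose weights $w^1,\dots,w^N$ in turn. Write
\[
\Phi^k(\X)=\sum_xw^1_{x_1}\cdots w^k_{x_k}|\X_x|^p,\qquad\Delta_k=\sum_l\Phi^k(\E_l),
\]
so that $\Phi^0=\Phi_p$. Obtain $w^k$ from Lemma \ref{lem:sparse} with $U=U_k$, taking for $e_i$ the contribution of the slice $x_k=i$ to $\Delta_{k-1}$. Then $\Delta_k\le4^k\Delta_0$.

Let $\X\in\bU$. The mode-$k$ fibers of $\A_k-\X$ lie in $U_k$, so $\Phi^{k-1}(\A_k-\X)\le\Phi^k(\A_k-\X)$. Using $|a+b|^p\le2|a|^p+2|b|^p$ twice, we obtain
\[
\Phi^{k-1}(\T-\X)\le2\Delta_{k-1}+2\Phi^k(\A_k-\X)\le2\Delta_{k-1}+4\Delta_k+4\Phi^k(\T-\X).
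\]
Iterating gives
\begin{equation}\label{eq:transfer}
\Phi_p(\T-\X)\le4^N\Phi^N(\T-\X)+C\Delta_0\quad\text{for all }\X\in\bU .
\end{equation}

The supports of the $w^k$ form a grid with at most $C\tilde R$ points. Restrict the tensors and subspaces to this grid, and apply Theorem \ref{thm:free} with the weights $w^k$. Every element of the restricted product space is the restriction of an element of $\bU$. So some $\X\in\bU$ has $\Psi(\T-\X)\le4N\Delta_N$ on the grid. By H\"older's inequality,
\[
\Phi^N(\T-\X)\le(C\tilde R)^{1-1/\theta}\,\Psi(\T-\X).
\]
Together with \eqref{eq:exp} and \eqref{eq:transfer}, this proves the first claim. For the second, choose each $\A_k$ nearly optimal for $d_k(\T)$ and let $U_k$ be the span of its mode-$k$ fibers.
\end{proof}

\begin{remark}(pixelwise penalties).\label{rem:pixel}
Theorems \ref{thm:free} and \ref{thm:upper} also hold when the entries are vectors and $|\cdot|$ is the Euclidean norm. The proofs are the same. The first inequality of Lemma \ref{lem:sparse} extends to vectors by averaging over Gaussian linear functionals. For a hyperspectral image, take the spectra as entries and fuse the two spatial layers. Then apply the orthogonal projection $P$ onto the spectral subspace. This raises no spatial rank, and $|h-Px|\le|h-Ph|+|h-x|$ at every pixel. Thus a pixelwise power penalty has price at most $(r_1r_2)^{(2-p)/4}$ up to logarithms, whatever the spectral rank.
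\end{remark}

\subsection{General penalties}
The restriction to powers in Theorem \ref{thm:upper} is necessary.

\begin{theorem}\label{thm:char}
For a penalty $\phi$, the following are equivalent:
\begin{itemize}
\item[(1)] $K_\phi(\mathbf r)<\infty$ for all $N$ and $\mathbf r$;
\item[(2)] $K_\phi(1,1,2)<\infty$;
\item[(3)] there are $p\in[0,2]$ and $a,b>0$ with $at^p\le\phi(t)\le bt^p$ for all $t>0$.
\end{itemize}
For $\phi(t)=\min\{t,1\}$, ranks $(1,1,2)$ and every $n$, some tensor with frontal slices of size $(n+1)\times(n+1)$ has $d_1+d_2+d_3\le2$ and $d\ge n/9$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:char}.
\end{proof}

Thus the capped, Huber and Tukey penalties all have infinite price. For capped $\ell_1$, a logarithmic increase of the ranks restores a finite factor. The following observation is in the spirit of column subset selection \cite{CGK17,SWZ19b}.

\begin{prop}
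Let $\phi$ be a subadditive penalty. For every layered decomposition with $\dim U_k\le r_k$, there is $\X$ with $\rank X_{(k)}\le r_k\lceil\log_2(n_k+1)\rceil$ for all $k$ and
\[
\|\T-\X\|_\phi\le\prod_{k=2}^N(3r_k)\,\sum_k\|\E_k\|_\phi .
\]
\end{prop}
\begin{proof}
Start with $\X_1=\A_1$. Given $\X_{k-1}$, put $\F=\X_{k-1}-\A_k$ and order its mode-$k$ slices by cost, $a_1\ge a_2\ge\cdots$. Split the indices into groups $[2^j,2^{j+1})$. In each group, choose rows of maximal volume in a basis matrix of the restriction of $U_k$. By Cramer's rule, each coordinate functional of the group is, on $U_k$, a combination of at most $r_k$ chosen ones with coefficients in $[-1,1]$.

These combinations define a matrix $P$ that fixes $U_k$ and has rank at most $r_k\lceil\log_2(n_k+1)\rceil$. Moreover,
\[
\|\F\times_kP\|_\phi\le r_k\sum_j2^ja_{2^j}\le2r_k\|\F\|_\phi .
\]
Put $\X_k=\X_{k-1}\times_kP$, which raises no other rank. Then $\T-\X_k=\E_k-\F\times_kP$, so $\|\T-\X_k\|_\phi\le3r_k(\|\T-\X_{k-1}\|_\phi+\|\E_k\|_\phi)$. Take $\X=\X_N$.
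\end{proof}

\subsection{An $\ell_1$ HOSVD algorithm}
For $p=1$, the best element of $\bU$ is the solution of a linear program of polynomial size. This gives Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\caption{$\ell_1$ HOSVD from a matrix routine.}\label{alg}
\KwIn{A tensor $\T$ and a routine for entrywise $\ell_1$ low rank matrix approximation.}
\KwOut{A background $\X$ and an anomaly $\T-\X$.}
\For{$k\in[N]$}{Run the routine on $T_{(k)}$ and let $U_k$ be the column space of its output\;}
Minimize $\|\T-\X\|_1$ over $\X\in\bU$ by linear programming.
\end{algorithm}

\begin{coro}\label{cor:alg}
Let $\phi(t)=t$ and $\mathbf r=(r,\dots,r)$. Suppose that for each $k$ the routine returns a matrix of rank at most $\bar r$ with error at most $\alpha\,d_k(\T)$. Then all ranks of $\X$ are at most $\bar r$, and
\[
\|\T-\X\|_1\le C\alpha\big(\bar r\log^3(2\bar r)\big)^{N/4}d(\T).
\]
\end{coro}
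\begin{proof}
Combine Theorem \ref{thm:upper} with $d_k\le d$.
\end{proof}

\begin{remark}
The randomized polynomial-time routine of \cite{MW21} has $\bar r=\tilde O(r)$ and $\alpha=\tilde O(\sqrt r)$, where $\tilde O$ hides logarithms of the size. In order three, Algorithm \ref{alg} then has factor $\tilde O(r^{5/4})$. The faster algorithm of \cite{SWZ19} has factor $\tilde O(r^{3/2})$, relative to the best tensor of CP rank $r$.
\end{remark}

\section{Extremal examples}
In this section we show that the losses above really occur.

\begin{theorem}\label{thm:lower}
For all $r\ge1$:
\begin{itemize}
\item[(1)] $K_p(r,r,2)\ge c\,r^{(2-p)/2}$ if $0\le p\le2$;
\item[(2)] $K_p(r,r,r)\ge c\,r^{3(2-p)/4}/\log^4(2r)$ if $1\le p\le2$;
\item[(3)] $K_p(r,\dots,r)\ge c\,r^{(N+1)(2-p)/8}$ if $1\le p\le2$ and $N\ge3$.
\end{itemize}
\end{theorem}

Parts (1) and (2) match Theorem \ref{thm:upper} up to logarithms. They are proved in Sections \ref{sec:two} and \ref{sec:three}, and part (3) is proved in Appendix \ref{app:many}. The price is always at least $1/N$, so we may assume that $r$ is large. For parts (2) and (3), the next lemma lets us work with fixed subspaces.

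\begin{lemma}\label{lem:pin}
Let $N\ge3$ and $p>0$. Every layered decomposition with $\dim U_k\le r/2$ for all $k$ satisfies
\[
\min_{\X\in\bU}\Phi_p(\T-\X)\le K_p(r,\dots,r)\sum_k\Phi_p(\E_k).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:pin}.
\end{proof}

\subsection{Two layers}\label{sec:two}
This example is the real version of pairing a code with its dual, an idea from the work on non-robust products \cite{Val05,CR05,GM12}.

By Ka\v sin's theorem \cite{Kas77}, some $r$-dimensional $U\subset\R^{2r}$ satisfies $\|u\|_1\ge c_0\sqrt r\,\|u\|_2$ for all $u\in U$, where $c_0>0$ is absolute. By the Cauchy--Schwarz inequality, each such $u$ has at least $c_0^2r/4$ coordinates of modulus at least $c_0\|u\|_2/(4\sqrt r)$. Hence $\Phi_p(u)\ge c\,r^{1-p/2}$ whenever $u\in U$ and $\|u\|_2\ge1/2$.

Let $T$ be the orthogonal projection onto $U$. Its columns lie in $U$, and the rows of $T-I$ lie in $U^\perp$. This is a layered decomposition of total cost $2r$.

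Let $X\in U\otimes U^\perp$. The matrix $Y=T-X$ has columns in $U$ and fixes $U$. We claim that at least $r/2$ of its columns have length at least $1/2$. Otherwise, set those columns to zero. The resulting matrix still fixes a subspace of dimension greater than $r/2$, yet its squared Frobenius norm is at most $r/2$, which is impossible. Therefore
\begin{equation}\label{eq:kashin}
\Phi_p(T-X)\ge c\,r^{2-p/2}\quad\text{for all }X\in U\otimes U^\perp .
\end{equation}

Fix a matrix $G$ with column space $U$ and row space $U^\perp$. Let $\T_m$ have as frontal slices $T$ and $m$ copies of $G$. At ranks $(r,r,2)$ it has $d_1=d_3=0$ and $d_2\le2r$. Choose $\X_m$ of these ranks with cost at most $\kappa=3rK_p(r,r,2)$. One of its slices is within cost $\kappa/m$ of $G$.

If $p=0$, that slice equals $G$ for large $m$, so the first slice of $\X_m$ lies in $U\otimes U^\perp$. If $p>0$, the mode-1 and mode-2 spaces of $\X_m$ converge to $U$ and $U^\perp$. The first slices are bounded, so they have a limit point in $U\otimes U^\perp$. In both cases \eqref{eq:kashin} gives $\kappa\ge c\,r^{2-p/2}$, which proves part (1).

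\begin{remark}\label{rem:q}
Applied with an exponent $q'\in(0,2]$, \eqref{eq:kashin} shows that $\|T-X\|_{q'}$ is at least of order $r^{2/q'-1/2}$. This outgrows $\|I\|_p=(2r)^{1/p}$ when $q'<4p/(p+2)$. So the exponent $q$ in Theorem \ref{thm:free} is optimal. By \eqref{eq:kashin}, so is the square for $p=0$.
\end{remark}

\subsection{Three layers}\label{sec:three}
We place a matrix on each edge of a triangle whose vertices are the modes. The mode-wise anomalies will be sparse on all three edges. A test tensor that is flat on all three edges will then show that every joint anomaly is large. Two edges carry a Hadamard matrix. The third is built from the carry in modular addition.

\subsubsection{The carry matrix}
Let $m$ be odd, $L=5m$, and $\Gamma=\{t\in\mathbb Z_L^3:t_1+t_2+t_3=0\}$, so that $|\Gamma|=L^2$. Let $\Pi_i$ be the orthogonal projection of $\R^\Gamma$ onto the mean-zero functions of $t_i$. The coordinates are pairwise independent, so $\Pi_i\Pi_j=0$ for $i\ne j$.

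Let $S_1$ and $S_2$ be the shift matrices whose $(t,t')$ entry is $1$ when $t-t'$ equals $(0,-1,1)$ and $(-1,0,1)$, respectively. Shifts commute with each $\Pi_i$, and on the range of $\Pi_i$ only the $i$-th component of the shift matters. With $G_k=S_k-I$, this gives
\begin{equation}\label{eq:shift}
\Pi_1G_1=0,\qquad\Pi_2G_2=0,\qquad\Pi_3G_1=\Pi_3G_2=:Z .
\end{equation}

For $a\in\mathbb Z_L$, let $\{a\}$ be its representative in $(-L/2,L/2)$. Define
\[
\Omega_i(t,t')=\{t_i-t_i'\},\qquad\Omega=\Omega_1+\Omega_2+\Omega_3 .
\]
Since $\{\cdot\}$ has mean zero, $\Omega_i=\Pi_i\Omega_i\Pi_i$. Hence
\begin{equation}\label{eq:pair}
\langle\Omega,Z\rangle=\langle\Omega_3,S_1-I\rangle=L^2 .
\end{equation}
The entries of $\Omega$ are $0$ or $\pm L$. If $\{t_1-t_1'\}$ and $\{t_2-t_2'\}$ both have modulus less than $m$, then no carry occurs and $\Omega(t,t')=0$.

\subsubsection{A change of basis}
We now make $\Omega$ flat while keeping the shifts sparse. The space $\R^{64}$ has $33$ mutually unbiased bases \cite{CCKS97}. Thus there are orthogonal $64\times64$ matrices $B_1,\dots,B_{25}$ such that $B_aB_b^T$ has all entries $\pm1/8$ whenever $a\ne b$.

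We use shifted partitions, as in \cite{HM85}. For $j\in[m]$, cut $\mathbb Z_L$ into five arcs of length $m$, one of which starts at $j$. Let $\pi_j(t)\in[25]$ record the arcs that contain $t_1$ and $t_2$. Put
\[
D=64^m,\qquad O_t=B_{\pi_1(t)}\otimes\cdots\otimes B_{\pi_m(t)}\in\R^{D\times D}.
\]
For $M\in\R^{\Gamma\times\Gamma}$, let $\hat M$ be the block matrix with blocks $M(t,t')\,O_tO_{t'}^T$. It is the conjugate of $M\otimes I_D$ by a fixed orthogonal matrix. So $M\mapsto\hat M$ respects products and transposes, and $\langle\hat M,\hat M'\rangle=D\langle M,M'\rangle$.

If $\Omega(t,t')\ne0$, then $\pi_j(t)\ne\pi_j(t')$ for every $j$, and all entries of $O_tO_{t'}^T$ are $\pm D^{-1/2}$. If $S_k(t,t')\ne0$, then $\pi_j(t)\ne\pi_j(t')$ for exactly one $j$, and $O_tO_{t'}^T$ has $64D$ nonzero entries, each $\pm1/8$. Consequently,
\begin{equation}\label{eq:hat}
\|\hat\Omega\|_\infty\le LD^{-1/2},\qquad\Phi_p(\hat G_k)\le65L^2D .
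\end{equation}

\subsubsection{The tensor and its layers}
For matrices $M_1,M_2,M_3$, let $[M_1,M_2,M_3]$ be the third order tensor with entry $M_1(a,a')M_2(b,b')M_3(c,c')$ at position $((a,c),(a',b),(b',c'))$. Multiplying it by $A\otimes B$ in mode 1, 2 or 3 gives, respectively,
\[
[AM_1,M_2,BM_3],\qquad[M_1A^T,BM_2,M_3],\qquad[M_1,M_2A^T,M_3B^T].
\]

Let $J$ be the normalized Sylvester--Hadamard matrix of order $D$. It is symmetric and orthogonal, has trace zero, and has entries $\pm D^{-1/2}$. Put $P=(I+J)/2$. Let $U_k$ be the kernel of the orthogonal projection $Q_k$, where
\[
Q_k=\hat\Pi_k\otimes I+\hat\Pi_3\otimes(I-P)\quad(k=1,2),\qquad Q_3=P\otimes P .
\]
Define
\[
\T=[\hat Z,I,I]-[\hat Z,P,P],\qquad\E_1=[\hat G_1,I,I],\qquad\E_2=[\hat G_2,I,I],\qquad\E_3=0 .
\]
By \eqref{eq:shift},
\[
\T\times_1Q_1=[\hat Z,I,I-P]=\E_1\times_1Q_1,\qquad
\T\times_2Q_2=[\hat Z,I-P,I]=\E_2\times_2Q_2,
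\]
and $\T\times_3Q_3=0$. So $\A_k=\T-\E_k$ gives a layered decomposition. By \eqref{eq:hat},
\begin{equation}\label{eq:cheap}
\sum_k\Phi_p(\E_k)\le130L^2D^3 .
\end{equation}

\subsubsection{The joint anomaly}
Let $\W=[\hat\Omega,J,J]$. The orthogonal projection onto $\bU$ applies $I-Q_k$ in each mode $k$, in any order. The term $[\hat\Omega_1,J,J]$ is annihilated by $I-Q_1$, and $[\hat\Omega_2,J,J]$ by $I-Q_2$. These two maps send $[\hat\Omega_3,J,J]$ to $[\hat\Omega_3,P,P]$, which is annihilated by $I-Q_3$. Hence $\W\perp\bU$.

We have $\langle J,I\rangle=0$ and $\langle J,P\rangle=D/2$. So \eqref{eq:pair} and \eqref{eq:hat} give
\[
|\langle\W,\T\rangle|=L^2D^3/4,\qquad\|\W\|_\infty\le LD^{-3/2}.
\]
Thus $\|\T-\X\|_1\ge LD^{9/2}/4$ for all $\X\in\bU$. The tensor has $L^4D^6$ entries, so for $1\le p\le2$ Jensen's inequality yields
\begin{equation}\label{eq:dear}
\min_{\X\in\bU}\Phi_p(\T-\X)\ge\tfrac1{16}L^{4-3p}D^{6-3p/2}.
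\end{equation}

All side lengths are at most $L^2D^2$. Take the largest odd $m$ with $2L^2D^2\le r$. Then $L\le C\log r$ and $D\ge c\sqrt r/L$. Lemma \ref{lem:pin}, \eqref{eq:cheap} and \eqref{eq:dear} give
\[
K_p(r,r,r)\ge cL^{2-3p}D^{3(2-p)/2}\ge c\,r^{3(2-p)/4}L^{-1-3p/2}.
\]
This proves part (2).

\begin{remark}
The same example shows that Corollary \ref{cor:alg} is sharp up to logarithms for $N=3$ and $\alpha=3$. Let $r=\bar r=L^2D^2$ and $\Delta=\sum_k\|\E_k\|_1$. Form the direct sum of $\T$ and a diagonal tensor with $2r$ entries equal to $\Delta/r$. Discarding the diagonal part shows that $d\le2\Delta$. Also $d_k\ge\Delta$, because the $\ell_1$ norm of a matrix dominates its nuclear norm. The routine may therefore return the unfoldings of $\A_k\oplus0$, whose errors are at most $3\Delta$. By \eqref{eq:dear}, Algorithm \ref{alg} then has error at least $c\,r^{3/4}d/\log^4r$.
\end{remark}

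\section{Conclusion}
For power penalties with $0\le p\le2$, mode-wise anomalies control the joint anomaly at the price $(r_1\cdots r_N)^{(2-p)/4}$, up to logarithms, and this exponent is optimal. Penalties that are not comparable to a power have no price that depends only on the ranks. Two cases with equal ranks remain open. We have not proved sharpness at $(r,r,r)$ for $p<1$. For $N\ge4$ and $1\le p<2$, we have only placed the exponent of $r$ between $(N+1)(2-p)/8$ and $N(2-p)/4$.

\appendix
\section{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}
For $0<p\le2$ we use the following known theorem \cite{BLM89,Tal90,SZ01}; see \cite{MMWY22} for its sampling form. For every subspace $V\subseteq\R^n$ of dimension at most $s$, there is $w\in\R_+^n$ with at most $Cs\log^3(2s)$ nonzero entries such that
\[
\tfrac12\Phi_p(v)\le\sum_iw_i|v_i|^p\le2\Phi_p(v)\quad\text{for all }v\in V .
\]
Apply it to the span of $U$ and the vector $(e_i^{1/p})_i$, and double the weights.

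For $p=0$ the lemma is a variant of code and matroid sparsification \cite{KPS24,Qua24}. We include a proof because we must control $e$ and avoid any dependence on $n$. It follows the familiar scheme of protecting several bases and halving the rest \cite{Kou14}.

Write the vectors of $U$ as $u_i=\langle a,v_i\rangle$ with $a,v_i\in\R^r$. Start from unit weights. Suppose that the current weights $w$ have $n$ nonzero entries, with $n\ge C_0r\log(2r)$ for a large absolute constant $C_0$. We ignore indices of weight zero.

Scan the indices by decreasing weight, extract a maximal independent set $B_1$ greedily, and remove it. Repeat to obtain $B_1,\dots,B_\tau$, where $\tau=\lfloor n/(2r)\rfloor$. The set $Y$ of remaining indices has at least $n/2$ elements. For $i\in Y$ and every $j$, the vector $v_i$ is spanned by the members of $B_j$ of weight at least $w_i$.

For $u\in U$ and $\lambda>0$, let
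\[
S=\{i:u_i\ne0,\ w_i\ge\lambda\},\qquad h=\min_j|S\cap B_j|\le|S|/\tau .
\]
If $h=0$, then $S\cap Y$ is empty. For a given $h\ge1$, we claim that there are at most $n^{5h}$ possible sets $S\cap Y$.

To see this, specify the set $\{i:w_i\ge\lambda\}$, a minimizing $j$, and $S\cap B_j$. There are at most $n^{2+h}$ choices. Let $V_0$ be spanned by the members of $B_j\setminus S$ of weight at least $\lambda$, so that $a\perp V_0$. Modulo $V_0$, the vectors $v_i$ with $i\in Y$ and $w_i\ge\lambda$ span at most $h$ dimensions. Those among them with $u_i=0$ are therefore exactly those in the span of $V_0$ and at most $h$ of them. This leaves at most $(n+1)^h$ choices and proves the claim.

Choose independent uniform signs $\sigma_i$, $i\in Y$. By Hoeffding's inequality, a fixed set $A$ has $|\sum_{i\in A}\sigma_i|>\sqrt{12h|A|\log n}$ with probability at most $2n^{-6h}$. A union bound gives signs such that each sign occurs at least $n/5$ times and, for all $u$ and $\lambda$,
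\[
\Big|\sum_{i\in S\cap Y}\sigma_i\Big|\le\eta|S|,\qquad\eta=7\sqrt{r\log n/n}.
\]
Reversing all signs if necessary, we also have $\sum_{i\in Y}\sigma_iw_ie_i\le0$.

Replace $w_i$ by $(1+\sigma_i)w_i$ on $Y$. The support shrinks to at most $4n/5$ indices, and $\sum_iw_ie_i$ does not increase. Integrating the last display over $\lambda$ shows that each sum $\sum_iw_i|u_i|^0$ keeps at least a fraction $1-\eta$ of its value.

Repeat until fewer than $C_0r\log(2r)$ indices remain. Since $n$ decreases geometrically, the values of $\eta$ sum to at most $1/2$ when $C_0$ is large. Doubling the final weights completes the proof. \qed

\section{Proof of Theorem \ref{thm:char}}\label{app:char}
Theorem \ref{thm:upper} gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is trivial. The rest follows from one family of tensors.

Take $a_1,a_2,b_1,b_2>0$ and put $f_{ij}=\phi(a_ib_j)$. Let $u$ have $m_i$ entries equal to $a_i$, and let $v$ have $n_j$ entries equal to $b_j$, for $i,j\in\{1,2\}$. This divides $uv^T$ into four blocks. Let $T$ agree with $uv^T$ on the second block column and vanish on the first. Let $\T$ have as frontal slices $T$ and $M$ copies of $uv^T$.

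At ranks $(1,1,2)$ we have $d_1=d_3=0$. The matrix that agrees with $uv^T$ on the first block row and vanishes on the second has rows proportional to $v$. It differs from $T$ only on the diagonal blocks. Hence
\begin{equation}\label{eq:d2}
d_2\le m_1n_1f_{11}+m_2n_2f_{22}.
\end{equation}
We claim that for large $M$,
\begin{equation}\label{eq:dd}
d\ge\tfrac19\min\{m_1n_2f_{12},\ m_2n_1f_{21}\}.
\end{equation}

Suppose that $\X$ has these ranks and a smaller cost. All its slices are multiples of one matrix. For large $M$, one of them is within relative error $1/3$ of $uv^T$ in every entry, because $\phi(t)>0$ for $t>0$. So the first slice has entries $\gamma\rho_{xy}u_xv_y$, with $\gamma\in\R$ and $\rho_{xy}\in[2/3,4/3]$. If $\gamma\le1/2$, every error in block $(1,2)$ is at least $a_1b_2/3$. If $\gamma>1/2$, every error in block $(2,1)$ is at least $a_2b_1/3$. Since $\phi(t/3)\ge\phi(t)/9$, this is a contradiction, and \eqref{eq:dd} follows.

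For $\phi(t)=\min\{t,1\}$, take $a_1=b_1=1/n$, $a_2=b_2=n$, $m_1=n_1=n$ and $m_2=n_2=1$. Then $d_2\le2$ and $d\ge n/9$, as asserted.

Now assume that $K=K_\phi(1,1,2)<\infty$. The right side of \eqref{eq:dd} is at most $K$ times that of \eqref{eq:d2}. By homogeneity and continuity, this holds for all positive real $m_i,n_j$. Choose $m_1/m_2$ and $n_1/n_2$ so that the two terms in \eqref{eq:d2} are equal and the two terms in \eqref{eq:dd} are equal. We get
\[
f_{12}f_{21}\le(18K)^2f_{11}f_{22}.
\]
Exchanging $b_1$ and $b_2$ gives the reverse comparison. Thus $g(x)=\log(\phi(e^x)/\phi(1))$ satisfies
\[
|g(x+y)-g(x)-g(y)|\le2\log(18K)\quad\text{for all }x,y\in\R .
\]
By Hyers' theorem \cite{Hye41}, the limit $\lim_jg(2^jx)/2^j$ exists, is additive, and lies within $2\log(18K)$ of $g(x)$. It is nondecreasing, so it equals $px$ for some $p\ge0$. The growth condition gives $p\le2$. This is (3). \qed

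\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}
Let $s=\lfloor r/2\rfloor$. We may assume that $\dim U_k=s$ for all $k$. Indeed, appending zero slices to the tensors and adding the corresponding coordinate vectors to $U_k$ changes neither side of the inequality. Let $u^k_1,\dots,u^k_s$ be a basis of $U_k$.

Append $r-s$ fresh coordinates $e_1,\dots,e_{r-s}$ to every mode. Define
\[
\G=\sum_{i=1}^s\sum_{k=1}^Ne_i\otimes\cdots\otimes u_i^k\otimes\cdots\otimes e_i ,
\]
with $u_i^k$ in position $k$, and add $e_{s+1}^{\otimes N}$ if $r$ is odd. The mode-$k$ fibers of $\G$ span the $r$-dimensional space $U_k'=U_k\oplus\R^{r-s}$. Each nonzero entry of $\G$ has at least $N-1\ge2$ fresh indices. So $\G$ vanishes on every fiber that meets the original block.

For $\lambda\ge1$, the tensor $\T+\lambda\G$ has $d_k\le\Phi_p(\E_k)$. Put $\kappa=K_p(r,\dots,r)\sum_k\Phi_p(\E_k)$, and choose $\X_\lambda$ with all ranks at most $r$ and
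\[
\Phi_p(\T+\lambda\G-\X_\lambda)\le\kappa+1/\lambda .
\]
Since $p>0$, the tensors $\X_\lambda-\lambda\G$ are bounded. Hence $\X_\lambda/\lambda\to\G$ as $\lambda\to\infty$, and the mode-$k$ space of $\X_\lambda$ converges to $U_k'$.

The fibers of $\X_\lambda$ that meet the original block are bounded. Along a subsequence they converge, and the mode-$k$ limits lie in $U_k'$. So the original block converges to some $\X\in\bU$ with $\Phi_p(\T-\X)\le\kappa$. \qed

\section{Proof of Theorem \ref{thm:lower}(3)}\label{app:many}
The example encodes Tseitin's contradictory parity constraints on the complete graph. The balanced cut plays the same role as in Nullstellensatz degree bounds \cite{Gri98}.

Let $n\ge2$ be a power of two, let $J$ be the normalized Sylvester--Hadamard matrix of order $n$, and let $M=\binom N2$. Give mode $k$ one index $x_{kl}\in[n]$ for each $l\ne k$, and define
\[
\W_x=\prod_{k<l}J(x_{kl},x_{lk}).
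\]
Let $H_1=-J^{\otimes(N-1)}$ and $H_k=J^{\otimes(N-1)}$ for $k>1$. Let $U_k$ be the fixed space of $H_k$. For $S\subseteq[N]$, let $\W_S$ be obtained from $\W$ by applying $H_k$ in every mode $k\in S$. Up to sign, this replaces $J$ by $I$ on the edges between $S$ and its complement.

We have $\W_{[N]}=-\W$, while the same symmetric operator fixes $\bU$. Hence $\W\perp\bU$. Since $\tr J=0$, we also have $\langle\W,\W_S\rangle=0$ for $S\ne\emptyset,[N]$.

With $h=\lfloor N/2\rfloor$, put
\[
\T=\sum_{|S|\le h}\W_S,\qquad\E_k=\sum_{|S|=h,\ k\notin S}\W_S .
\]
Then $\T-\E_k$ is a sum of pairs $\W_S+\W_{S\cup\{k\}}$ with $k\notin S$, so its mode-$k$ fibers lie in $U_k$.

We have $\langle\W,\T\rangle=n^M$ and $\|\W\|_\infty=n^{-M/2}$, and there are $n^{2M}$ entries. As in \eqref{eq:dear}, it follows that
\[
\min_{\X\in\bU}\Phi_p(\T-\X)\ge n^{M(2-p/2)} .
\]
On the other hand, $\Phi_p(J)=n^{2-p/2}$ and $\Phi_p(I)=n$. Therefore
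\[
\sum_k\Phi_p(\E_k)\le C\,n^{M(2-p/2)-h(N-h)(1-p/2)} .
\]
Take the largest $n$ with $2n^{N-1}\le r$. Since $h(N-h)\ge(N^2-1)/4$, Lemma \ref{lem:pin} gives $K_p(r,\dots,r)\ge c\,r^{(N+1)(2-p)/8}$. \qed

\end{document}
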